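# LOWER BOUNDS FOR MULTI-PARAMETER HOMOTOPY ALGORITHMS FOR BOX-CONSTRAINED LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homotopy algorithm of Liang and Wang solves a box-constrained Lasso problem with $n$ variables by lowering the regularization parameter while the box stays fixed. One may hope to save iterations by moving the box as well. For designs of full column rank, we count the changes of the index sets along the best continuous route, chosen with full knowledge of the data.

Let the regularization parameter and the size of the box vary arbitrarily. If, in addition, any $s$ bounds may be tightened at each moment, some instances still force $2^{\Omega(n)}$ changes for $s\le n/60$, whereas $n+1$ changes always suffice for $s=n$. If instead a prescribed set of $s\le n-6$ bounds may be tightened or relaxed, the worst case is $\Theta((s+1)5^{n-s})$. These lower bounds use unequal weights. For equal weights, one instance forces $3^{n-s-2}$ changes for every fixed set of $s\le n-2$ adjustable bounds.

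**AMS Subject Classification:** 90C20, 90C31, 90C60

**Key Words:** LASSO, homotopy, box constraints, multi-parameter continuation, lower bound

## 1. Introduction

Homotopy methods [2, 3] solve the Lasso [1] by deforming a trivial problem into the given one and tracking the solution. Liang and Wang [4] extended this approach to the constraint $\|Wx\|_\infty\le\kappa$ and proved convergence under two nondegeneracy assumptions. They gave no bound on the number of iterations. Their model has the parameters $\lambda$, $\kappa$ and $W$, but their algorithm moves only $\lambda$.

For incoherent designs and sufficiently sparse signals, the classical homotopy is short [5]. In general it is not: Mairal and Yu [6] showed that the worst Lasso path has exactly $(3^n+1)/2$ segments. Exponential paths are also known for support vector machines [7] and parametric linear programs [8], and recent work on the constrained Lasso [9] takes its lower bound from [6]. Each of these results concerns one prescribed curve in parameter space. They do not exclude a short detour through problems with a different box.

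This paper gives lower bounds that hold for all such detours at once. A detour of linear length always exists if all bounds may be tightened (Theorem 1). Our main result is that every route can be exponentially long even if $\lambda$ and $\kappa$ move freely and up to $n/60$ bounds, chosen anew at every moment, are tightened (Theorem 2). Thus a guarantee of polynomial length requires tightening a constant fraction of the bounds simultaneously. For a prescribed set of adjustable bounds we determine the worst case up to a constant factor (Theorem 3), and we also treat $W=I$ (Theorem 4).

Protecting each variable by $s$ spare copies would divide the exponent by $s+1$. Theorem 2 instead uses a computation that tightened bounds can delay but cannot corrupt, and it loses only an additive $O(s)$ in the exponent. We borrow three ideas: repeated folding [6, 10], geometric weights that make a quadratic energy imitate a feedforward network [11], and the completion tests of speed-independent circuits [12].

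## 2. Homotopy Routes for the Box-Constrained Lasso

Let $A\in\mathbb R^{m,n}$ have full column rank and let $y\in\mathbb R^m$. For $\lambda>0$ and $r\in[0,\infty]^n$, consider

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\|x\|_1\qquad\text{s.t. } |x_i|\le r_i,\quad i=1,\dots,n. \tag{1}$$

The model of [4], with $W=\mathrm{Diag}(w_1,\dots,w_n)$, is the case $r_i=\kappa/w_i$, read as $\infty$ if $w_i=0$. We call this value of $r_i$ *nominal*. Any other value amounts to changing $w_i$, and $r_i=0$ removes the variable.

Put $c=A^T(y-Ax)$. A feasible $x$ is optimal exactly when, for every $i$,

$$x_i\ne0\ \Longrightarrow\ \operatorname{sgn}(x_i)\,c_i\ge\lambda, \tag{2}$$

$$|x_i|<r_i\ \Longrightarrow\ |c_i|\le\lambda. \tag{3}$$

Write $a_+=\max\{a,0\}$ and

$$\Psi(z;a,R)=\operatorname{sgn}(z)\min\{(|z|-a)_+,\,R\}.$$

The optimality conditions are equivalent to $x_i=\Psi(x_i+c_i;\lambda,r_i)$ for all $i$. The solution is unique, and it is uniformly bounded because $\|Ax-y\|_2\le\|y\|_2$. It therefore depends continuously on $(\lambda,r)$.

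The *state* of $x$ is the vector $\sigma$ with

$$\sigma_i=\begin{cases}0,&x_i=0,\\ \operatorname{sgn}(x_i),&0<|x_i|<r_i,\\ 2\operatorname{sgn}(x_i),&0<|x_i|=r_i.\end{cases}$$

It records the index sets $I_3,I_2,I_1$ of [4], together with the signs.

An *instance* consists of $A$, $y$, $W$ and target values $\lambda^*,\kappa^*>0$. A *route* is a continuous map $t\mapsto(\lambda(t),\kappa(t),r(t))$ on $[0,1]$, with $\lambda(t)>0$ and $\kappa(t)\ge0$, such that:

- the solution of (1) at $t=0$ is zero;
- at $t=1$ we have $\lambda=\lambda^*$, $\kappa=\kappa^*$, and all bounds are nominal.

The *length* of a route is its number of state changes. Formally, it is the supremum of all $N$ for which there are times $t_0<\dots<t_N$ with $\sigma(t_{j-1})\ne\sigma(t_j)$ for every $j$.

The algorithm of [4] follows the route on which $\lambda$ decreases and everything else is constant. A method that follows a route and spends an iteration on each state change needs at least as many iterations as the length.

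## 3. Complexity Analysis

We study two classes of routes. In both, $\lambda$ and $\kappa$ are unrestricted and need not be monotone.

**Assumption 3.1.** (Moving Set Assumption). At every time, no bound exceeds its nominal value and at most $s$ bounds are below it. The set of these bounds may change with time.

**Assumption 3.2.** (Fixed Set Assumption). For a given set $S$ of $s$ indices, all bounds outside $S$ are nominal at all times. The bounds in $S$ are unrestricted.

We begin with the upper bounds.

**Theorem 1.** *For every instance:*

*(a) some route satisfying Assumption 3.1 with $s=n$ has length at most $n+1$;*

*(b) for every $S$, some route satisfying Assumption 3.2 has length at most $(s+1)5^{n-s}$.*

*Proof.* We describe the routes backwards from the target solution $x^*$, whose correlation vector is $c^*$. Lowering $r_i$ to $|x_i^*|$ does not change the solution. Doing so for several indices, all arriving at the same instant, costs at most one state change.

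(a) Do this for all indices, and keep $r_i=|x_i|$ from then on. Only (2) has to be maintained. Let $I$ be the current support, $\Sigma=\mathrm{Diag}(\operatorname{sgn}x_I)$ and $H=\Sigma A_I^TA_I\Sigma$. We use the classical fact that some $d\ge0$ has $Hd>0$ [13]. Indeed, the minimizer of $d^THd$ over the unit simplex satisfies $(Hd)_i\ge d^THd>0$ for all $i$.

Move $x_I$ in the direction $-\Sigma d$ until a coordinate vanishes. This increases $\operatorname{sgn}(x_i)c_i$ for all $i\in I$, so (2) persists. After at most $n$ repetitions we have $x=0$.

(b) Lower the bounds in $S$ only. Let $Z=\{i\in S: x_i^*=0\}$, and put $\mu_i=|c_i^*|-\lambda^*\ge0$ for $i\in S\setminus Z$. Increase $\lambda$ and follow the solution of

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\|x\|_1+\sum_{i\in S\setminus Z}\mu_i|x_i|\quad\text{s.t. } x_Z=0,\ \ |x_i|\le\kappa^*/w_i\ \ (i\notin S).$$

This solution equals $x^*$ at $\lambda^*$ and is zero for large $\lambda$. Whenever a coordinate in $S\setminus Z$ vanishes, add it to $Z$. By (2) and (3), the resulting continuous curve solves (1) with $r_i=|x_i|$ for $i\in S$.

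There are at most $s+1$ phases of constant $Z$, and $\sigma_S$ is constant in each. For fixed $Z$ and $\sigma$, the optimality conditions of the auxiliary problem are linear equations and inequalities in $(\lambda,x)$. Each of the at most $5^{n-s}$ states of a phase therefore occupies an interval. Together with the first step, this gives at most $(s+1)5^{n-s}$ changes. □

**Networks.** A *network* is a sequence of gates. Gate $i$ has a constant $\alpha_i>0$, a *cap* $R_i\in[0,\infty]$, and input and output

$$z_i=b_i+\sum_{j<i}L_{ij}\xi_j,\qquad \xi_i=\Psi(z_i;\alpha_i\lambda,R_i).$$

Its *nominal cap* is $\rho_i\kappa$, for a constant $\rho_i>0$. All inputs and outputs are continuous in $(\lambda,R)$.

**Lemma 3.1.** *For every network with $n$ gates there are a nonsingular $A\in\mathbb R^{n,n}$, a vector $y$ and numbers $p_i>0$ with the following property. For all $\lambda>0$ and all caps, the solution of (1) with $r_i=p_iR_i$ satisfies*

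$$x_i=p_i\,\Psi(z_i+e_i;\alpha_i\lambda,R_i)\quad\text{with}\quad |e_i|\le\tfrac14. \tag{4}$$

*Proof.* For $0<\varepsilon<1$, define the symmetric matrix $G$ by $G_{ii}=\varepsilon^i$ and $G_{ij}=-\varepsilon^iL_{ij}$ for $j<i$. Scaling it to unit diagonal gives $I+O(\sqrt\varepsilon)$, so $G$ is positive definite for small $\varepsilon$. Put

$$p_i=\varepsilon^i\alpha_i,\qquad A=G^{1/2}\,\mathrm{Diag}(p)^{-1},\qquad y=G^{-1/2}(\varepsilon^ib_i)_{i=1}^n.$$

Let $\hat\xi_i=x_i/p_i$. Minimizing (1) in coordinate $i$ gives $\hat\xi_i=\Psi(z_i+e_i;\alpha_i\lambda,R_i)$, where

$$e_i=\sum_{j<i}L_{ij}(\hat\xi_j-\xi_j)+\sum_{j>i}\varepsilon^{j-i}L_{ji}\hat\xi_j .$$

The function $\Psi$ is 1-Lipschitz in $z$ and vanishes at $z=0$. Hence $|\hat\xi_j-\xi_j|\le|e_j|$, and $\|\xi\|_\infty\le B$ for a constant $B$ independent of $\lambda$ and $R$. Induction on $i$ gives $\|e\|_\infty\le C\varepsilon(B+\|e\|_\infty)$, where $C$ depends only on $L$. Take $\varepsilon$ small. □

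The *instance of a network* consists of this $A$ and $y$, the weights $w_i=1/(p_i\rho_i)$, and $\lambda^*=\kappa^*=1$. Nominal bounds then correspond to nominal caps.

The next construction detects any departure of $(\lambda,\kappa)$ from the target. The functions

$$\ell_1=1-\lambda,\qquad \ell_2=\kappa-\lambda,\qquad \ell_3=2\lambda-\kappa-1$$

sum to zero. For $0<\gamma\le1/6$, the set $Q_\gamma=\{(\lambda,\kappa):\max_j\ell_j\le\gamma\}$ is a triangle with $(1,1)$ in its interior. On it, $|\lambda-1|\le2\gamma$ and $|\kappa-1|\le3\gamma$. In particular $\lambda,\kappa\in[\frac12,\frac32]$.

**Lemma 3.2.** *There is a network of five gates, called an alarm, with a sum $E$ of outputs such that the following hold on $Q_\gamma$.*

*(a) If no cap exceeds its nominal value, then $E\ge0$.*

*(b) If all five caps are nominal, then the first output is $2-\lambda$, $E=0$ at $(1,1)$, and $E\ge2$ on the boundary of $Q_\gamma$.*

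*Proof.* The first gate has input $2$, $\alpha=1$ and $\rho=4$. The second has input $3$ and $\alpha=\rho=1$. Their outputs satisfy $0\le u\le2-\lambda$ and $0\le v\le\kappa$, and nominal caps give the upper values.

With $K=2/\gamma$, the other three gates have $\alpha=K$, $\rho=4$ and inputs

$$K,\qquad Kv,\qquad K(5-3u-v).$$

Let $E$ be the sum of their outputs. The inputs are nonnegative, since $5-3u-v\ge\lambda+\ell_3\ge\lambda-2\gamma>0$. This proves (a). With nominal caps the three outputs are $K(\ell_j)_+$, which proves (b). □

Suppose that a network contains an alarm whose caps are nominal at the start of a route. If the route started in $Q_\gamma$, then (4) would make the first coordinate of that alarm nonzero. So it starts outside $Q_\gamma$. There is then a last time $t_*$ at which $(\lambda,\kappa)$ lies on the boundary of $Q_\gamma$, and afterwards $(\lambda,\kappa)$ stays in $Q_\gamma$.

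**A moving set of bounds.** Let $f(\theta)=2|\theta|-1$ on $[-1,1]$, and let $f^k$ be its $k$th iterate. The fixed points of $f$ are $1$ and $-\frac13$. The next lemma distinguishes their preimages with $O(k+s)$ gates, although $s$ caps may be lowered.

**Lemma 3.3.** *Let $k\ge1$ and $s\ge0$. There is a network of $24(2k+s)$ gates, whose inputs also depend affinely on $\theta\in[-1,1]$, and an affine function $Y$ of $\theta$ and the outputs, with the following property. Suppose that $\lambda=\kappa=1$, that no cap exceeds its nominal value, and that at most $s$ caps are below it. Then*

$$f^k(\theta)=1\ \Longrightarrow\ Y\ge\tfrac18,\qquad f^k(\theta)=-\tfrac13\ \Longrightarrow\ Y\le-\tfrac18 .$$

*Proof.* At $\lambda=1$, a gate with input $a+\alpha$ has output $\min\{a_+,R\}$ whenever $|a|\le\alpha$. We call $a$ its *argument*. All nominal caps below are at most $3$, so the arguments are bounded and we can choose each $\alpha$ large enough.

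*1. Instructions.* We use six *registers* $X_i,U_i$, with indices modulo $3$. Initially $X_0=\theta$, $U_0=1$, and the others are zero. There are nine instructions. Each has an *amount* $h$ and some *guards*, produces a number $\xi\ge0$, and changes the registers as follows.

| Instruction | Amount $h$ | Guards | Effect |
|---|---|---|---|
| $D_i^\pm$ | $\pm X_i$ | $1-U_i$ | $X_i\leftarrow X_i\mp\xi,\ \ X_{i+1}\leftarrow X_{i+1}+2\xi$ |
| $T_i$ | $U_i$ | $U_{i-1},\ X_i,\ -X_i$ | $U_i\leftarrow U_i-\xi,\ \ U_{i+1}\leftarrow U_{i+1}+\xi,\ \ X_{i+1}\leftarrow X_{i+1}-\xi$ |

Registers are affine functions of $\theta$ and of earlier outputs, so they require no gates.

An instruction with *tolerance* $\delta$ is implemented as follows. Each guard $\varphi$ receives a gate with argument $2-\varphi/\delta$, nominal cap $1$ and output $o_\varphi$. One more gate, with argument $h-3\sum_\varphi(1-o_\varphi)$ and nominal cap $3$, produces $\xi$. Since $o_\varphi\le1$, the following hold whenever the registers have modulus at most $3$:

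- (i) $0\le\xi\le h_+$;
- (ii) $\xi=0$ if some guard is at least $2\delta$;
- (iii) $\xi=h_+$ if all guards are at most $\delta$ and no cap of the instruction is lowered.

A *round* executes the nine instructions in a fixed order and uses $6\cdot2+3\cdot4=24$ gates. The network consists of $N=2k+s$ rounds. Its $j$th instruction has tolerance $\delta_j=48^{\,j-1-9N}/100$.

*2. The track.* Put $\theta_g=f^g(\theta)$. We define a continuous polygonal curve $P(\tau)$, $\tau\ge0$, of register vectors. For an integer $g\ge0$, $i=g\bmod3$ and $0\le\mu\le1$, let

$$\begin{aligned}P(2g+\mu):&\quad U_i=1,\quad X_i=(1-\mu)\theta_g,\quad X_{i+1}=2\mu|\theta_g|;\\ P(2g+1+\mu):&\quad U_i=1-\mu,\quad U_{i+1}=\mu,\quad X_{i+1}=2|\theta_g|-\mu.\end{aligned}$$

Unlisted registers are zero. Thus $P(0)$ is the initial vector, and $\|P(\tau)\|_\infty\le2$.

The first segment *belongs* to $D_i^+$ if $\theta_g\ge0$ and to $D_i^-$ otherwise. The second belongs to $T_i$. On each segment, the guards of its instruction vanish and $h\ge0$. Applying the effect with $0\le\xi\le h$ moves forward along the segment, and $\xi=h$ reaches its end.

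*3. The registers stay near the track.* Suppose that the register vector $q$ satisfies $\|q-P(\tau)\|_\infty\le\delta\le1/100$, and that an instruction with tolerance $\delta$ turns it into $q'$. We claim that

$$\|q'-P(\tau')\|_\infty\le48\delta\quad\text{for some }\tau'\ge\tau. \tag{5}$$

We also claim that $\tau'=\lfloor\tau\rfloor+1$ is a valid choice if the segment $[\lfloor\tau\rfloor,\lfloor\tau\rfloor+1]$ belongs to the instruction and none of its caps is lowered.

In this last situation, (iii) shows that $\xi$ is within $\delta$ of the amount at $P(\tau)$. So $q'$ is within $3\delta$ of the end of the segment.

In any other situation, if $\xi\le4\delta$, then $\tau'=\tau$ gives an error of at most $9\delta$. Assume therefore that $\xi>4\delta$, and let the instruction be $D_i^\pm$ or $T_i$. By (i) and (ii), at $P(\tau)$ its amount exceeds $3\delta$ and all its guards are below $3\delta$. In both cases $U_i>0$ at $P(\tau)$. Hence $P(\tau)$ lies on one of three consecutive segments, of types $T_{i-1}$, $D_i$ and $T_i$.

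If it lies on the first, then $1-U_i=U_{i-1}<3\delta$. We advance to the end of that segment, which moves the point by less than $3\delta$. Now distinguish the two instructions.

- For $D_i^\pm$, we still have $\pm X_i>0$. This excludes the segment of type $T_i$, so the point lies on a segment belonging to $D_i^\pm$.
- For $T_i$, we have $|X_i|<6\delta$. If the point lies on the segment of type $D_i$, we advance to its end, which moves it by less than $12\delta$.

In either case we obtain $\tau_1\ge\tau$ such that $P(\tau_1)$ lies on a segment belonging to the instruction and $\|q-P(\tau_1)\|_\infty\le16\delta$. Let $h_1$ be the amount at $P(\tau_1)$. By (i), $\xi\le h_1+16\delta$. Applying the effect to $P(\tau_1)$ with $\min\{\xi,h_1\}$ gives a point $P(\tau')$ within $16\delta+2\cdot16\delta$ of $q'$. This proves (5).

*4. Progress.* Since $\delta_{j+1}=48\delta_j$, the claim applies to all instructions in turn. A round without lowered caps increases $\lfloor\tau\rfloor$, at the latest when it executes the instruction to which the current segment belongs. At least $2k$ rounds are of this kind. The final registers are therefore within $1/100$ of $P(\tau)$ for some $\tau\ge2k$.

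On this part of the track, $X_0+X_1+X_2\ge1$ if $\theta_k=1$, and $X_0+X_1+X_2\le\frac23$ if $\theta_k=-\frac13$. Take $Y=X_0+X_1+X_2-\frac56$, evaluated after the last round. Since $\frac16-\frac3{100}>\frac18$, the lemma follows. □

**Theorem 2.** *Let $k\ge1$, $s\ge0$ and $n\ge48k+30s+6$. There is an instance with $n$ variables on which every route satisfying Assumption 3.1 has length at least $2^k$. In particular, for $s\le n/60$ and $n\ge108$, some instance forces length at least $2^{n/96-2}$.*

*Proof.* Take the network of Lemma 3.3. Its value $Y$ is continuous in $\lambda$, $\kappa$, $\theta$ and the ratios $R_i/(\rho_i\kappa)\in[0,1]$. By uniform continuity we can fix $\gamma\le1/6$ such that the lemma holds for all $(\lambda,\kappa)\in Q_\gamma$, with $\frac1{12}$ in place of $\frac18$.

Place $s+1$ alarms for this $\gamma$ in front of the network, with sums $E_0,\dots,E_s$, and substitute

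$$\theta=-1+E_0+\dots+E_s.$$

Append $s+1$ *reader* gates with input $36Y$ and $\alpha=\rho=1$. This uses $48k+30s+6$ gates. Add gates with zero input to reach $n$, and take the instance of the whole network.

Consider a route satisfying Assumption 3.1. At every time, some alarm has all its caps nominal. So $t_*$ exists, and Lemma 3.2 gives $\theta(t_*)\ge1$ and $\theta(1)=-1$.

The function $f^k$ equals $1$ at $2^{k-1}+1$ equally spaced points of $[-1,1]$, and equals $-1$ midway between them. Hence there are $2^k+1$ ordered points at which it is alternately $1$ and $-\frac13$. By continuity, $\theta(t)$ visits these points in decreasing order during $[t_*,1]$. At the corresponding times, the readers' input is alternately at least $3$ and at most $-3$.

When the input is at least $3$, some reader has a nominal cap, and its coordinate is positive by (4). When the input is at most $-3$, all reader coordinates are nonpositive. The states at consecutive times therefore differ, which gives $2^k$ changes. For the last assertion take $k=\lfloor(n/2-6)/48\rfloor$. □

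**A fixed set of bounds.** Under Assumption 3.2, Theorem 1(b) is sharp up to an absolute constant, including its factor $s+1$.

**Theorem 3.** *For every set $S$ of $s\le n-6$ indices, there is an instance on which every route satisfying Assumption 3.2 has length at least $4(s+1)5^{n-s-6}$.*

*Proof.* Start with one alarm for $\gamma=1/6$, with first output $u$, and put $g_0=1-E$. Next come $s$ gates, which we identify with $S$ by relabelling. The $i$th of them has output $g_i$, constants $\alpha=4$ and $\rho=2$, and input $5g_{i-1}-4+4(2-u)$.

The remaining $N=n-s-5$ gates have $\alpha=\rho=1$. Their inputs are

$$\zeta_1=32\Big(\sum_{i=0}^s(-1)^ig_i-\tfrac12\Big),\qquad \zeta_{j+1}=16\big(\zeta_j-5\omega_j\big),$$

where $\omega_j=\Psi(\zeta_j;\lambda,\kappa)$ is the output of the $j$th of these gates. Take the instance of this network and a route satisfying Assumption 3.2.

By Lemma 3.2, $g_0(t_*)\le-1$ and $g_0(1)=1$. Let $t_0$ be the last zero of $g_0$. On $[t_0,1]$ we have $0\le g_0\le1$ and $2-u=\lambda\ge\frac12$. Induction on $i$ gives

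$$g_i=\min\{(5g_{i-1}-4)_+,R_i\}\in[0,1].$$

Thus $g_{i-1}=0$ implies $g_i=0$, and $g_i>0$ implies $1-g_{i-1}\le(1-g_i)/5$. At $t=1$ all $g_i$ equal $1$.

Let $t_i$ be the last zero of $g_i$, and put $t_{s+1}=1$. At $t_i$ we have $g_j=0$ for $j\ge i$. By continuity from the right, $1-g_j\le5^{j-i}$ for $j<i$. Hence $t_0<t_1<\dots<t_{s+1}$. At these times, $\sum_j(-1)^jg_j$ is alternately within $\frac14$ of $0$ and of $1$.

Call a time interval a *swing* of $\zeta_j$ if $\zeta_j\le-8$ at one end and $\zeta_j\ge8$ at the other. We have found $s+1$ swings of $\zeta_1$ with disjoint interiors. For $\lambda,\kappa\in[\frac12,\frac32]$, the odd function $F(\zeta)=16(\zeta-5\Psi(\zeta;\lambda,\kappa))$ satisfies

$$F(\tfrac12)=8,\qquad F(2)\le-8,\qquad F(\zeta)\ge8\ \text{ for }\zeta\ge8.$$

Starting from the negative end of a swing, $\zeta_j$ visits $-2,-\frac12,\frac12,2$ in this order. So each swing of $\zeta_j$ contains five swings of $\zeta_{j+1}$ with disjoint interiors, and $\zeta_N$ has at least $(s+1)5^{N-1}$ such swings.

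By (4), in each of them the last coordinate moves continuously from one end of its feasible interval to the other. It passes through all five states, which requires four changes. □

The preceding instances have very unequal weights. For $W=I$ we use the triangular design of Mairal and Yu [6], and show that it resists every route with a fixed set $S$, even one chosen after seeing the data.

**Theorem 4.** *For every $n\ge2$ there is an instance with $W=I$, whose target solution attains no bound, with the following property. For every set $S$ of $s\le n-2$ indices, every route satisfying Assumption 3.2 has length at least $3^{n-s-2}$.*

*Proof.* Let $M=12n$ and $y=(1,\dots,1)^T$. Let $A$ be upper triangular, with $A_{kk}=M^{-k}$ and $A_{ik}=2M^{-k}$ for $i<k$. Put $\lambda^*=1/(3M^n)$ and $\kappa^*=2M^n$.

For a solution of (1) with arbitrary $\lambda$ and $r$, define

$$u_k=1-2\sum_{j>k}M^{-j}x_j,\qquad h_k=\sum_{i\le k}(y-Ax)_i,\qquad 0\le k\le n.$$

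Direct calculation gives

$$x_k=\tfrac12M^k(u_k-u_{k-1}),\quad (y-Ax)_k=\tfrac12(u_k+u_{k-1}),\quad 2M^kc_k=u_k+u_{k-1}+4h_{k-1}. \tag{6}$$

By triangularity and (2),

$$u_kh_k=\sum_{i\le k}\big((y-Ax)_i^2+x_ic_i\big)\ge0 .$$

Suppose that $x_k>0$, so that $u_{k-1}<u_k$ and $c_k>0$. If $u_{k-1}<0$, then $h_{k-1}\le0$, and (6) gives $u_k+u_{k-1}>0$. Hence $|u_{k-1}|<u_k$ whatever the sign of $u_{k-1}$. The case $x_k<0$ is symmetric, so in all cases

$$|u_{k-1}|\le|u_k|,\qquad |h_k|\le k|u_k|,\qquad |x_k|\le M^k|u_k|. \tag{7}$$

Two facts follow.

- (A) If $|u_k|\le3\lambda M^{k-1}$, then $u_{k-1}=u_k$. Indeed, (6) and (7) give $|c_k|<\lambda$, so $x_k=0$.
- (B) If $u_k\ge3\lambda M^k$ and $|x_k|<r_k$, then $u_{k-1}\le-3\lambda M^{k-1}$, and likewise with the signs reversed. Indeed, (3) and (6) give $u_{k-1}+4h_{k-1}\le-\lambda M^k$. So $u_{k-1}<0$ and $(4k-3)|u_{k-1}|\ge\lambda M^k$.

At the target no bound is attained, by (7) and $u_n=1$. By (B), the $u_k$ there alternate in sign and satisfy $|u_k|\ge3\lambda M^k$.

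Fix a route, and let $j$ be the largest index outside $S$. The product $u_ju_{j-1}$ equals $1$ at the start and is negative at the end. Let $t_0$ be its last zero. By (7), $u_{j-1}(t_0)=0$. For $t>t_0$ and $k<j$, (6) and (7) give

$$\kappa\ge|x_j|\ge M^j|u_{j-1}|>M^k|u_k|\ge|x_k| .$$

So after $t_0$, the condition $|x_k|<r_k$ of (B) holds for every $k<j$ outside $S$.

Call a subinterval of $[t_0,1]$ a *$k$-passage* if $u_k=0$ at one end and $|u_k|\ge3\lambda M^k$ at the other. The whole interval is a $(j-1)$-passage. Take a $k$-passage with $1\le k<j$, say with $u_k>0$ at its nonzero end. At some time inside it $u_k=3\lambda M^{k-1}$. By (A), the part from the zero end to this time is a $(k-1)$-passage.

If $k\notin S$, then (B) also gives $u_{k-1}\le-3\lambda M^{k-1}$ at the other end. Since $u_{k-1}$ must vanish in between, we then obtain three $(k-1)$-passages with disjoint interiors.

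For the smallest index $k\notin S$, this yields $3^{n-s-2}$ $k$-passages with disjoint interiors. In each of them, $x_k=0$ at one end by (7), and $x_k\ne0$ at the other by (B) and (6). □

Among instances whose target solution attains no bound, Theorem 4 is sharp up to the factor $9(s+1)$. Going backwards from such a target, first raise $\kappa$ so far that no nominal bound can be attained. The proof of Theorem 1(b) then has three states per index outside $S$, and gives length at most $(s+1)3^{n-s}$.

## 4. Concluding Remarks

Using $\kappa$ as a second continuation parameter cannot turn the convergence result of [4] into a polynomial iteration bound. This remains true if up to $n/60$ bounds may be tightened at a time, or if any fixed set of $n-\omega(\log n)$ bounds may be changed freely. The short routes of Theorem 1 are built from the solution, so they show the limits of the lower bounds but do not give an algorithm.

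Our hard instances are ill-conditioned, and the constants in Theorem 2 have not been optimized. Its proof needs the guard gates to stay within their nominal caps. We do not know whether an exponential bound holds when a moving set of linearly many bounds may also be relaxed.
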